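# Statistical Zero Knowledge and the Limits of Bayesian Privacy Accounting

Claude

*Autonomous unpublished manuscript*

## Abstract

The accountant for Bayesian differential privacy (BDP) of Triastcyn and Faltings needs closed-form output distributions. We determine whether it can be extended to arbitrary mechanisms given as circuits, in time polynomial in the circuit size and $1/\delta$. At a fixed dataset, and with any constant slack in $\varepsilon$, this problem is complete for statistical zero knowledge (SZK). The same class governs *faithful* compilers from BDP to differential privacy, which may abstain but may not otherwise distort the output distribution. If $\mathrm{SZK}=\mathrm{BPP}$, one such compiler handles every $n$-record mechanism using $\mathrm{poly}(n,\log(1/\delta))$ records at constant $\varepsilon$. Otherwise, none improves on the trivial $n/\delta$ records by a fixed power of $\delta$. Under the decisional linear assumption, this lower bound also holds without faithfulness.

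## 1. Introduction

Differential privacy (DP) protects every possible record. Triastcyn and Faltings (2020) proposed to protect a record drawn from the data distribution $\mu$ instead, and reported much smaller privacy parameters. Since these parameters depend on $\mu$, they have to be computed for each application. The authors' *Bayesian accountant* does this by sampling records and evaluating Rényi divergences for each training step.

Two questions remain. First, can one account for what a mechanism actually releases, when its distribution has no closed form? Second, if a mechanism is private for typical records, can it be efficiently made private for all records?

We show that both questions are equivalent to whether $\mathrm{SZK}=\mathrm{BPP}$, in the formulations of Section 4.1. This equality is believed to be false, since it would break quadratic residuosity and discrete-logarithm cryptography. The results are thus lower bounds, with constructions showing that the assumption cannot be weakened.

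The constructions are the harder part. An SZK oracle estimates entropies, but it is not known to evaluate the probability of an outcome or to invert one-way functions. We therefore bound and enforce privacy without ever computing a privacy loss.

Our contributions are:

- a formula that brackets the tail of the privacy loss by a linear combination of Shannon entropies, and a proof that fixed-dataset accounting with constant slack in $\varepsilon$ is SZK-complete (Section 4.2);
- a faithful compiler from BDP to DP that needs only an oracle for comparing entropies (Section 4.4);
- matching hardness for faithful compilers, and hardness for all compilers under the decisional linear assumption (Section 5).

Running times are allowed to be polynomial in $1/\delta$ throughout.

## 2. Related Work

Gaboardi et al. (2020) showed that approximating the worst-case privacy of a circuit is NP-hard and coNP-hard. Rubinstein and Aldà (2017) estimate sensitivity from samples, for mechanisms with explicit noise. We know of no earlier completeness theorem for distributional privacy accounting.

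We use the SZK-complete problems of Sahai and Vadhan (2003) and Goldreich and Vadhan (1999). The closest work to our accountant is by Berman et al. (2019), who place Jensen–Shannon divergence and triangular discrimination in SZK using entropies of mixtures. Triangular discrimination is the second moment in our expansion. We extract logarithmically many moments, which is enough to resolve a tail of mass $\delta$.

Borgs et al. (2018) extend any pure DP algorithm from a subset of inputs to all inputs, and ask when this can be done efficiently. We answer a distributional version of that question. Ghazi et al. (2023) turn privacy under deletions into DP by an inefficient algorithm. Other conversions assume a way to certify a run or bound its loss (Neel et al., 2019; Redberg et al., 2023).

Our compiler adapts propose-test-release (Dwork and Lei, 2009) and the pairwise filtering of FriendlyCore (Tsfadia et al., 2022). Lemma 1 is a BDP analogue of the perfect generalisation theorems of Bun et al. (2023) and Ghazi et al. (2023). Its proof uses the level-set iteration of Gromov and Milman (1983).

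Cryptographic hardness of DP goes back to Dwork et al. (2009), whose signature argument we use in Proposition 2. Bun and Zhandry (2016) and Bun et al. (2024) separate efficient private learning from efficient non-private and online learning. In our hard instances, the mechanism to be compiled already satisfies BDP.

## 3. Motivation

Let $b$ indicate whether a person is in a dataset. Following Goldwasser and Micali (1984), publish $r^2y^b$ modulo a composite, where $r$ is a random unit and $y$ is a fixed unit. If $y$ is a square, the output is independent of $b$. Otherwise, it determines $b$. An accountant that tells these cases apart decides quadratic residuosity.

One might expect the ability to test statistical distance to resolve all such difficulties. However, distance can order mechanisms the wrong way. Randomised response with $\varepsilon=1$ has distance about $0.46$, and its loss never exceeds $1$. Publishing a record with probability $10^{-3}$ has distance $10^{-3}$, yet violates every guarantee with $\delta=10^{-5}$. An accountant must detect a rare, large loss in the presence of a common, moderate one.

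## 4. Accounting and Compilation

All proofs are in the appendix.

### 4.1. Definitions

Records and outcomes are bit strings. A *mechanism* $\mathcal A$ is a pair of randomised circuits, for $n-1$ and $n$ records, whose output laws do not depend on the order of the records. Its size is $s\ge\max(n,2)$. SZK and BPP denote classes of promise problems, and SD denotes statistical distance.

Write
$$T_\varepsilon(P\|Q)=P\{w:P(w)\ge e^\varepsilon Q(w)\}$$
for the tail of the privacy loss. For $\varepsilon>0$, considering this event gives
$$\sum_w\big(P(w)-e^\varepsilon Q(w)\big)_+\le T_\varepsilon(P\|Q)\le\frac{\mathrm{SD}(P,Q)}{1-e^{-\varepsilon}}.\tag{1}$$

**Definition 1 (Strong BDP; Triastcyn and Faltings).** For a dataset $D$ of $n-1$ records, let $\Delta_{D,\mu}(\varepsilon)$ be the larger of
$$\mathbb E_{x\sim\mu}T_\varepsilon\big(\mathcal A(D+x)\|\mathcal A(D)\big)\quad\text{and}\quad\mathbb E_{x\sim\mu}T_\varepsilon\big(\mathcal A(D)\|\mathcal A(D+x)\big).$$
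The mechanism is $(\varepsilon,\delta)$-*strong BDP for* $\mu$ if $\Delta_{D,\mu}(\varepsilon)\le\delta$ for every $D$.

The Bayesian accountant works with the dataset at hand, and so does our problem.

**Definition 2 (Accounting).** Fix constants $0<\varepsilon_0<\varepsilon_1$. An instance consists of $\mathcal A$, $D$, a circuit sampling $\mu$, rationals $0\le\delta_0<\delta_1\le1$, and $\lceil1/(\delta_1-\delta_0)\rceil$ in unary. It is a yes-instance if $\Delta_{D,\mu}(\varepsilon_0)\le\delta_0$, and a no-instance if $\Delta_{D,\mu}(\varepsilon_1)\ge\delta_1$.

**Definition 3 (Compiler).** A *compiler* $\mathcal B$ receives $\mathcal A$ and an integer $1/\delta\ge2$, computes a number $N$, and reads $N$ records. In time $\mathrm{poly}(s,1/\delta)$, it returns an outcome or abstains ($\bot$). We require:

- *Privacy.* For every $\mathcal A$, it is $(1,\delta)$-DP under replacement of one record.
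- *Utility.* If $\mathcal A$ is $(1,\delta)$-strong BDP for $\mu$, then $\mathrm{SD}(\mathcal B(\mu^N),\mathcal A(\mu^n))\le1/3$.

It is *faithful* if, for every $\mathcal A$, every $\mu$ and every set $S$ of outcomes,
$$\Pr[\mathcal B(\mu^N)\in S]\le\Pr[\mathcal A(\mu^n)\in S]+1/10.$$

Faithfulness lets a user trust a released answer without knowing whether the BDP assumption holds. Running $\mathcal A$ on $n$ random records out of $n/\delta$ is a faithful compiler. The question is whether much less data will do.

### 4.2. Privacy Accounting

Let $H$ denote Shannon entropy in nats, and let $M_a=\frac{1+a}2P+\frac{1-a}2Q$.

**Theorem 1 (Entropy Accountant).** *Fix $0<\varepsilon_0<\varepsilon_1$. Given an integer $1/\xi\ge2$, one can compute in time $\mathrm{poly}(1/\xi)$ a number $J=O(\log(1/\xi))$, dyadic rationals $a_0,\dots,a_J\in[0,1/32]$, and rationals $c_0\in[0,1]$ and $\lambda_0,\dots,\lambda_J$ with $\sum_j|\lambda_j|\le\xi^{-O(1)}$, such that for all finitely supported $P,Q$,*
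$$T_{\varepsilon_1}(P\|Q)-2\xi\le c_0+\sum_{j=0}^J\lambda_jH(M_{a_j})\le T_{\varepsilon_0}(P\|Q)+2\xi.$$
*The implied constants depend only on $\varepsilon_0,\varepsilon_1$.*

The Bayesian accountant uses moments of the likelihood ratio. Theorem 1 uses moments of the attacker's posterior $P/(P+Q)$, which are determined by the Taylor coefficients of $a\mapsto H(M_a)$. Extracting them is exponentially ill-conditioned, but only logarithmically many are needed.

**Theorem 2.** *For all constants $0<\varepsilon_0<\varepsilon_1$, the accounting problem is SZK-complete under polynomial-time many-one reductions. It remains hard for any fixed rationals $0<\delta_0<\delta_1<1$.*

Thus, distinguishing $\varepsilon=1$ from $\varepsilon=1.01$ is polynomially equivalent to distinguishing almost perfect privacy from almost certain disclosure.

### 4.3. Estimation from Samples

**Corollary 1.** *Fix $0<\varepsilon_0<\varepsilon_1$. Given $\mathcal A$, $D$, an integer $1/\delta\ge4$ and independent samples from an unknown $\mu$, consider distinguishing $\Delta_{D,\mu}(\varepsilon_0)\le\delta$ from $\Delta_{D,\mu}(\varepsilon_1)\ge2\delta$ with error at most $1/3$. This is possible in time $\mathrm{poly}(s,1/\delta)$ if and only if $\mathrm{SZK}=\mathrm{BPP}$. In that case $O(1/\delta)$ samples suffice. Regardless of running time, $\Omega(1/\delta)$ are necessary.*

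The sample lower bound is the contamination argument of Bahadur and Savage (1956). It also applies when the training data are reused.

**Proposition 1.** *An accountant sees $m$ independent records from $\mu$, and $D$ is any function of them. Suppose that, for every $\mu$, the probability that it certifies $(\varepsilon,\delta)$ while $\Delta_{D,\mu}(\varepsilon)>\delta$ is at most $\gamma$. Then for every $\mu$, every point mass $x^*$ and every $t\in(0,1)$,*
$$\Pr\big[\text{it certifies and }\Delta_{D,x^*}(\varepsilon)>\delta/t\big]\le\gamma(1-t)^{-m}.$$

*Remark.* Take the MNIST values of Triastcyn and Faltings, $m=60000$, $\gamma=10^{-15}$ and $\delta=10^{-10}$, with $t=1/3000$. Except with probability $10^{-6}$, a certificate would give any fixed record, however atypical, a tail of at most $3\cdot10^{-7}$ at the same $\varepsilon$. A distribution-free certificate therefore has little room to discount outliers. Their estimator's confidence statement is instead relative to a maximum-entropy model and a flat prior.

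### 4.4. Compilation

*Entropy Difference* asks which of two circuits has the larger output entropy, promised that the entropies differ by at least one bit. An oracle for it may answer arbitrarily outside the promise. Put $\Lambda=\lceil\log_2(1/\delta)\rceil$.

**Theorem 3.** *Let $K\ge e^\varepsilon$ and $1/\delta\ge2$ be integers, and let $\varepsilon'\le1$ and $\beta\le1/2$ be powers of two. There is an algorithm $\mathcal B$ with an Entropy Difference oracle that runs in time $\mathrm{poly}(s,K,1/\delta,1/\beta,1/\varepsilon')$, reads*
$$N=O\big(n^2K^4\Lambda^2(Kn+\Lambda/\varepsilon')/\beta\big)$$
*records, and has the following properties for every $\mathcal A$.*

1. *It is $(\varepsilon',\delta)$-DP.*
2. *For every $\mu$ and every set $S$ of outcomes, $\Pr[\mathcal B(\mu^N)\in S]\le\Pr[\mathcal A(\mu^n)\in S]$.*
3. *If $\mathcal A$ is $(\varepsilon,\delta)$-strong BDP for $\mu$, then $\mathcal B(\mu^N)$ abstains with probability at most $3\beta$.*

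*The oracle may be replaced by any bounded-error algorithm for Entropy Difference.*

Given the oracle, certifying BDP takes order $1/\delta$ records, whereas enforcing DP takes polylogarithmically many in $1/\delta$.

The algorithm works with *blocks*. Let $g$ be the least power of two with $g\ge128nK^4\Lambda^2$. A block $b$ consists of $n$ groups of $g$ records. Let $P_b$ be the output law of $\mathcal A$ on one uniformly chosen record from each group.

**Lemma 1.** *If $\mathcal A$ is $(\varepsilon,\delta)$-strong BDP for $\mu$, and $b,b'$ are independent blocks drawn from $\mu$, then*
$$\mathbb E\,T_{\ln36}(P_b\|P_{b'})\le2^{13}Kn\delta.$$

Set $\tau=2^{18}Kn\delta/\beta$ and $\theta=\beta\varepsilon'/8$. Let $k$ be the least power of two with $k\ge2^{23}(Kn+\Lambda/\varepsilon')/\beta$. The algorithm is as follows.

1. Split the input into $k$ blocks, with laws $P_1,\dots,P_k$.
2. For each ordered pair $(i,j)$, use Theorem 1 and the oracle to test $T_{\ln36}(P_i\|P_j)\le\tau$ against $T_{\ln64}(P_i\|P_j)\ge2\tau$. Say that $j$ *covers* $i$ if the first answer is returned. If $2\tau>1$, let every $j$ cover every $i$.
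3. Let $d_i$ be the fraction of indices that do not cover $i$. Put
$$v_i=(1-2d_i)_+,\qquad Z=\Big\lceil\big(\textstyle\sum_id_i-k/32\big)_+\Big\rceil,\qquad G=(1-\beta)(1-\theta)^Z.$$
4. Choose $i$ uniformly. With probability $Gv_i$, release a sample of $P_i$. Otherwise abstain.

### 4.5. Discussion

**Relation to worst-case accounting.** The restrictions in Definition 2 matter. For a formula $\varphi$, let $\mathcal A$ output the dataset size if some record satisfies $\varphi$, and $0$ otherwise. This makes accounting coNP-hard if we quantify over all added records, quantify over all $D$, or permit an exponentially small gap $\delta_1-\delta_0$.

**Relation to the Bayesian accountant.** That accountant avoids our hardness result by using known transition densities and charging for every intermediate iterate. The hardness arises when one tries to give credit for information that is discarded. Appendix A.2 gives a post-processing map, applicable to any mechanism, for which it is SZK-hard to decide whether it erases almost everything or almost nothing.

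## 5. Lower Bounds for Compilers

**Theorem 4 (Dichotomy).** *The following are equivalent.*

1. *$\mathrm{SZK}=\mathrm{BPP}$.*
2. *There is a faithful compiler with $N=O(n^2\Lambda^2(n+\Lambda))$.*
3. *For some integer $c\ge1$, there is a faithful compiler with $N\le s^c\delta^{-1+1/c}$.*

So the best exponent of $1/\delta$ is either $0$ or $1$. If $\mathrm{SZK}\ne\mathrm{BPP}$, plain subsampling attains it.

Under a concrete assumption, faithfulness can be dropped.

**Proposition 2.** *Under the decisional linear assumption in bilinear groups, no compiler has $N\le s^c\delta^{-1+1/c}$, for any integer $c\ge1$.*

## 6. Conclusion

Fixed-dataset Bayesian accounting for general mechanisms, and faithful compilation into DP with a polynomial saving over subsampling, are each possible in time $\mathrm{poly}(s,1/\delta)$ exactly when $\mathrm{SZK}=\mathrm{BPP}$. Unless that equality holds, further progress must use the structure of the mechanism.

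Our lower bounds are worst-case over mechanisms, and say nothing about a particular neural network. Our constructions have large constants and are not practical. We do not settle accounting with inverse-polynomial slack in $\varepsilon$, or whether $\mathrm{SZK}\ne\mathrm{BPP}$ alone implies Proposition 2.

## References

- Bahadur, R. and Savage, L. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.
- Berman, I., Degwekar, A., Rothblum, R. and Vasudevan, P. Statistical difference beyond the polarizing regime. *TCC*, 2019.
- Borgs, C., Chayes, J., Smith, A. and Zadik, I. Private algorithms can always be extended. arXiv:1810.12518, 2018.
- Boucheron, S., Lugosi, G. and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Bun, M., Cohen, A. and Desai, R. Private PAC learning may be harder than online learning. arXiv:2402.11119, 2024.
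- Bun, M. et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.
- Bun, M. and Zhandry, M. Order-revealing encryption and the hardness of private learning. *TCC*, 2016.
- Dwork, C. and Lei, J. Differential privacy and robust statistics. *STOC*, 2009.
- Dwork, C., Naor, M., Reingold, O., Rothblum, G. and Vadhan, S. On the complexity of differentially private data release. *STOC*, 2009.
- Gaboardi, M., Nissim, K. and Purser, D. The complexity of verifying loop-free programs as differentially private. *ICALP*, 2020.
- Ghazi, B. et al. User-level differential privacy with few examples per user. arXiv:2309.12500, 2023.
- Goldreich, O., Sahai, A. and Vadhan, S. Honest-verifier statistical zero-knowledge equals general statistical zero-knowledge. *STOC*, 1998.
- Goldreich, O. and Vadhan, S. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. *CCC*, 1999.
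- Goldwasser, S. and Micali, S. Probabilistic encryption. *JCSS*, 1984.
- Gromov, M. and Milman, V. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.
- Groth, J., Ostrovsky, R. and Sahai, A. New techniques for noninteractive zero-knowledge. *JACM*, 2012.
- Neel, S., Roth, A. and Wu, Z. S. How to use heuristics for differential privacy. *FOCS*, 2019.
- Okamoto, T. On relationships between statistical zero-knowledge proofs. *JCSS*, 2000.
- Redberg, R., Zhu, Y. and Wang, Y.-X. Generalized PTR. *AISTATS*, 2023.
- Rubinstein, B. and Aldà, F. Pain-free random differential privacy with sensitivity sampling. *ICML*, 2017.
- Sahai, A. and Vadhan, S. A complete problem for statistical zero knowledge. *JACM*, 2003.
- Triastcyn, A. and Faltings, B. Bayesian differential privacy for machine learning. *ICML*, 2020. arXiv:1901.09697.
- Tsfadia, E., Cohen, E., Kaplan, H., Mansour, Y. and Stemmer, U. FriendlyCore: practical differentially private aggregation. *ICML*, 2022.

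## Appendix A. Proofs

### A.1. Proof of Theorem 1

On the support of $M_0$, let $u=(P-Q)/(P+Q)\in[-1,1]$. Then $M_a=M_0(1+au)$. Write $m_r=\mathbb E_{M_0}u^r$, so that $m_0=1$ and $m_1=0$.

**From tails to moments.** We have $P\ge e^{\varepsilon_i}Q$ exactly when $(1+u)/2\ge p_i$, where $p_i=1/(1+e^{-\varepsilon_i})$. Fix a rational $p\in(p_0,p_1)$ and define the polynomial
$$\psi(u)=\Pr\big[\mathrm{Bin}(d,\tfrac{1+u}2)\ge pd\big].$$
It lies in $[0,1]$ on $[-1,1]$. By Hoeffding's inequality, some $d=O(\log(1/\xi))$ ensures that $\psi\le\xi$ when $(1+u)/2\le p_0$, and $\psi\ge1-\xi$ when $(1+u)/2\ge p_1$. Hence
$$T_{\varepsilon_1}(P\|Q)-\xi\le\mathbb E_P\psi(u)\le T_{\varepsilon_0}(P\|Q)+\xi.\tag{2}$$
Expand $(1+u)\psi(u)=\sum_{r=0}^{d+1}c_ru^r$. The binomial formula gives $\sum_r|c_r|\le2^{d+1}$, and $c_0=\psi(0)\in[0,1]$. Since $P=M_0(1+u)$,
$$\mathbb E_P\psi(u)=c_0+\sum_{r=2}^{d+1}c_rm_r.$$

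**From moments to entropy.** We have
$$H(M_a)=-\mathbb E_{M_0}[(1+au)\ln M_0]-\mathbb E_{M_0}[(1+au)\ln(1+au)].$$
The first term is affine in $a$. Also, $(1+z)\ln(1+z)=z+\sum_{r\ge2}\frac{(-z)^r}{r(r-1)}$ for $|z|<1$. Therefore $H(M_a)=\sum_rh_ra^r$ for $|a|<1$, with
$$h_r=\frac{(-1)^{r+1}m_r}{r(r-1)},\qquad|h_r|\le1\qquad(r\ge2).$$
Put $b_r=(-1)^{r+1}r(r-1)c_r$. Then
$$\mathbb E_P\psi(u)=c_0+\sum_{r=2}^{d+1}b_rh_r,\qquad\sum_r|b_r|\le8^{d+1}.\tag{3}$$

**Interpolation.** Let $J$ be the least power of two with $J\ge8(d+1)+\log_2(1/\xi)$, and let $a_j=j/(32J)$. The Lagrange polynomials for these nodes are
$$\prod_{i\ne j}\frac{32Ja-i}{j-i}=\sum_r\ell_{jr}a^r.$$
Their coefficients satisfy
$$\sum_{j,r}|\ell_{jr}|32^{-r}\le\sum_j\frac{(2J)^J}{j!(J-j)!}=\frac{(4J)^J}{J!}\le11^J.$$
Define $\lambda_j=\sum_{r=2}^{d+1}b_r\ell_{jr}$. Then $\sum_j|\lambda_j|\le256^{d+1}11^J=\xi^{-O(1)}$.

Every polynomial $f=\sum_rf_ra^r$ of degree at most $J$ satisfies $\sum_j\lambda_jf(a_j)=\sum_{r=2}^{d+1}b_rf_r$. Apply this to the degree-$J$ Taylor polynomial of $H(M_a)$. The remainder at each node is at most $\sum_{r>J}32^{-r}\le32^{-J}$ in absolute value, so
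$$\Big|\sum_j\lambda_jH(M_{a_j})-\sum_{r=2}^{d+1}b_rh_r\Big|\le256^{d+1}(11/32)^J\le\xi.$$
Combining this with (2) and (3) proves the inequalities. All coefficients are obtained by rational arithmetic on polynomials of degree $O(\log(1/\xi))$. ∎

### A.2. Proof of Theorem 2

We use three published facts.

- Entropy Difference is SZK-complete (Goldreich and Vadhan, 1999).
- Every problem with an honest-verifier statistical zero-knowledge proof is in SZK (Goldreich et al., 1998).
- For every problem in SZK, an instance and $1^\kappa$ can be mapped in polynomial time to circuits $C_0,C_1$ whose statistical distance is at most $2^{-\kappa}$ on yes-instances and at least $1-2^{-\kappa}$ on no-instances (Sahai and Vadhan, 2003, with closure under complement from Okamoto, 2000).

**Membership.** First consider circuits $P,Q$ with $\ell\ge1$ output bits. We wish to distinguish $T_{\varepsilon_0}(P\|Q)\le\delta_0$ from $T_{\varepsilon_1}(P\|Q)\ge\delta_1$. Apply Theorem 1 with $1/\xi=8\lceil1/(\delta_1-\delta_0)\rceil$. The quantity
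$$\Phi=\frac{\delta_0+\delta_1}2-c_0-\sum_j\lambda_jH(M_{a_j})$$
is at least $2\xi$ in the first case and at most $-2\xi$ in the second.

Each $M_{a_j}$ is sampled exactly by a circuit. Representing the constant term by a fair coin, $\Phi$ is a linear combination of $J+2$ entropies measured in bits, each at most $\ell$. Multiply its coefficients by $\lceil((J+2)\ell+1)/(2\xi)\rceil$ and replace each by an integer within distance $1$. The new combination is at least $1$ in the first case and at most $-1$ in the second.

Its coefficients are polynomially bounded. Let $X$ concatenate independent copies of the circuits with positive coefficients, with those multiplicities. Define $Y$ likewise from the negative coefficients. Entropy is additive, so $(X,Y)$ is the required Entropy Difference instance. This is also the test used in step 2 of the compiler.

Now let $P$ and $Q$ be the laws of $(x,\mathcal A(D+x))$ and $(x,\mathcal A(D))$ for $x\sim\mu$. The factor $\mu(x)$ cancels in their ratio, so
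$$\Delta_{D,\mu}(\varepsilon)=\max\{T_\varepsilon(P\|Q),T_\varepsilon(Q\|P)\}.$$
Run the proof systems for both directions, with errors reduced, and accept if both accept. On a yes-instance, both can be simulated. On a no-instance, at least one is sound. This is an honest-verifier statistical zero-knowledge proof.

**Hardness.** Take $n=1$, a point mass $\mu$, $\mathcal A(\emptyset)=C_0$ and $\mathcal A(x)=C_1$. By (1), yes-instances give $\Delta_{\emptyset,\mu}(\varepsilon_0)\le2^{-\kappa}/(1-e^{-\varepsilon_0})$. On no-instances, some set $E$ has $C_1(E)\ge1-2^{-\kappa}$ and $C_0(E)\le2^{-\kappa}$. Then (1) gives $\Delta_{\emptyset,\mu}(\varepsilon_1)\ge1-(1+e^{\varepsilon_1})2^{-\kappa}$. Take $\kappa$ large enough. ∎

For $y\in\{0,1\}^\ell$, define $\mathrm{Mask}(y)=(C_{y_1},\dots,C_{y_\ell})$ with independent coins. On yes-instances, any two masks are within distance $\ell2^{-\kappa}$. On no-instances, testing each coordinate for membership in $E$ defines a function $\mathrm{dec}$, not necessarily efficient, that recovers $y$ except with probability $\ell2^{-\kappa}$.

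### A.3. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* An efficient algorithm solves the hard instances above, so it implies $\mathrm{SZK}=\mathrm{BPP}$.

Conversely, draw $m\ge200/\delta$ samples, with $m$ a power of two. Solve the accounting problem for their empirical distribution, with $\delta_0=4\delta/3$, $\delta_1=5\delta/3$ and error $1/10$. Each of the two tails is the mean of a $[0,1]$-valued function of $x$, whose variance is at most its mean. By Chebyshev's inequality, a mean of at most $\delta$ is estimated above $\delta_0$ with probability at most $9/(m\delta)$. A mean of at least $2\delta$ is estimated below $\delta_1$ with probability at most $18/(m\delta)$. The total error is below $1/3$.

For the sample lower bound, let $\mathcal A(\emptyset)=0$ and $\mathcal A(x)=x$ on one-bit records. The algorithm must accept Bernoulli$(0)$ and reject Bernoulli$(2\delta)$. Considering the all-zero sample gives $\frac23(1-2\delta)^m\le\frac13$, so $m=\Omega(1/\delta)$. ∎

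*Proposition 1.* Let $\mu'=(1-t)\mu+tx^*$. Then $\Delta_{D,\mu'}\ge t\Delta_{D,x^*}$, so on the stated event the certificate is false for $\mu'$. The event therefore has probability at most $\gamma$ under $\mu'$. Finally, $(\mu')^m\ge(1-t)^m\mu^m$ pointwise. ∎

### A.4. Proof of Lemma 1

Fix an outcome $w$ and put $F=\sqrt{P_b(w)}$. A superscript $i$ denotes the value after replacing the record $x_i$ by an independent $x_i'\sim\mu$. Let $\eta=K^2/g$.

**Step 1: resampling one record.** Let $S$ contain one uniform record from each group other than that of $i$. Let $y$ be uniform among the other records in the group of $i$. Averaging over $S$ and $y$ only, let $V,U,U',R$ be the probabilities of $w$ under
$$\mathcal A(S),\quad\mathcal A(S+x_i),\quad\mathcal A(S+x_i'),\quad\mathcal A(S+y),$$
respectively. Each of $x_i,x_i',y$ has law $\mu$ and is independent of $S$. By convexity, (1) and BDP, each of
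$$\mathbb E\sum_w(U-KV)_+,\qquad\mathbb E\sum_w(U'-KV)_+,\qquad\mathbb E\sum_w(V-KR)_+$$
is at most $\delta$. Thus $z_i=(U-K^2R)_++(U'-K^2R)_+$ satisfies $\mathbb E\sum_wz_i\le2(1+K)\delta\le4K\delta$.

We have $F^2=(1-1/g)R+U/g$, and the same formula holds for $(F^i)^2$ with $U'$. Both values are at least $R/2$, and they differ by at most $(K^2R+z_i)/g$. Hence the larger is at most $(1+2\eta)$ times the smaller, plus $z_i/g$. Taking square roots,
$$|F-F^i|\le\eta F+\sqrt{z_i/g}.\tag{4}$$
Put $\rho_w=\sum_i\mathbb Ez_i/g$. There are $ng$ indices, so $\sum_w\rho_w\le4Kn\delta$.

**Step 2: concentration.** Let $f$ be a median of $F$. Fix a sign $\sigma$ and, for $0\le j\le\Lambda$, set
$$Y_j=\Big(\sigma(F-f)-\frac{jf}{2\Lambda}\Big)_+.$$
This variable vanishes with probability at least $1/2$, so Cauchy–Schwarz gives $\mathbb EY_j^2\le2\operatorname{Var}Y_j$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\operatorname{Var}Y_j\le\sum_i\mathbb E(Y_j-Y_j^i)_+^2$.

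Suppose $j\ge1$ and $Y_j>0$. Then $Y_{j-1}\ge f/(2\Lambda)$, and so $F\le3f/2+Y_{j-1}\le4\Lambda Y_{j-1}$. By (4), whether or not $Y_j>0$,
$$(Y_j-Y_j^i)_+\le4\Lambda\eta Y_{j-1}+\sqrt{z_i/g}.$$
By the choice of $g$,
$$\mathbb EY_j^2\le64ng\Lambda^2\eta^2\,\mathbb EY_{j-1}^2+4\rho_w\le\tfrac12\mathbb EY_{j-1}^2+4\rho_w.$$
Iterating gives $\mathbb EY_\Lambda^2\le\delta\,\mathbb EY_0^2+8\rho_w$.

Add the bounds for both signs, and use $\mathbb E(F-f)^2\le\mathbb EF^2+f^2\le3\mathbb EF^2$. For $\Gamma=(|F-f|-f/2)_+$, we obtain
$$\mathbb E\Gamma^2\le3\delta\,\mathbb EF^2+16\rho_w.$$

**Step 3: two blocks.** Let $F',\Gamma'$ correspond to $b'$. Since $F\le3f/2+\Gamma$ and $f/2\le F'+\Gamma'$, we have $F\le3F'+\Gamma+3\Gamma'$. If $F\ge6F'$, it follows that $F\le2(\Gamma+3\Gamma')$. By Minkowski's inequality,
$$\mathbb E\big[F^2\mathbf 1\{F\ge6F'\}\big]\le64\,\mathbb E\Gamma^2.$$
Sum over $w$, using $\sum_wF^2=1$:
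$$\mathbb E\,T_{\ln36}(P_b\|P_{b'})\le64(3\delta+64Kn\delta)\le2^{13}Kn\delta.\qquad∎$$

### A.5. Proof of Theorem 3

The algorithm reads $N=kng$ records and makes $k^2$ tests, each of polynomial size by Appendix A.2.

**Property 2.** Since $Gv_i\le1$, the probability of an outcome in $S$ is at most $\mathbb E\,\frac1k\sum_iP_i(S)=\Pr[\mathcal A(\mu^n)\in S]$.

**Property 3.** Every block covers itself. For $i\ne j$, Lemma 1 and Markov's inequality show that $j$ fails to cover $i$ with probability at most $\beta/32$. Thus $\mathbb Ed_i\le\beta/32$ and $\Pr[Z>0]\le\beta$. The abstention probability is at most
$$\mathbb E(1-G)+\mathbb E(1-v_i)\le2\beta+\beta/16.$$

**Property 1.** Take two inputs that differ in block $t$, and use primes for the second. Only tests involving $t$ can change. Hence $|d_i-d_i'|\le1/k$ for $i\ne t$, and
$$\sum_i|d_i-d_i'|\le2,\qquad\sum_i|v_i-v_i'|\le3,\qquad|Z-Z'|\le2.$$
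Both abstention probabilities are at least $\beta$, and they differ by at most $2\theta+3/k\le\beta\varepsilon'$. Their ratio is therefore at most $e^{\varepsilon'}$.

A set $S$ of outcomes has probability $G\nu(S)$, where $\nu=\frac1k\sum_iv_iP_i$. If $\sum_id_i>k/16$, this is at most $G\le e^{-\theta k/32}\le\delta/4$.

Otherwise, take any $i$ with $v_i>0$. More than $k/2$ indices cover it. Let $I$ be the set of these, excluding $t$. Then
$$\sum_{j\in I}v_j'\ge|I|-2\sum_jd_j'\ge\frac k2-1-2\Big(\frac k{16}+2\Big)\ge\frac k4.$$
For $j\in I$, we have $P_j=P_j'$ and $T_{\ln64}(P_i\|P_j)<2\tau$. By (1), $P_i(S)\le64P_j'(S)+2\tau$. Averaging with weights $v_j'$ gives
$$P_i(S)\le256\,\nu'(S)+2\tau.\tag{5}$$
Also,
$$\nu(S)-\nu'(S)\le\frac1k\Big[v_tP_t(S)+\sum_{i\ne t}(v_i-v_i')_+P_i(S)\Big].$$
The coefficients in the bracket sum to at most $3$, and (5) applies to every term with a positive coefficient. Therefore
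$$G\nu(S)\le(1-\theta)^{-2}\Big(1+\frac{768}k\Big)G'\nu'(S)+\frac{6\tau}k\le e^{\varepsilon'}G'\nu'(S)+\frac\delta4.$$
Together with the bound for $\bot$, this proves $(\varepsilon',\delta/4)$-DP.

**Randomised tests.** Reduce the error of each test to $\beta\delta/(8k^2)$ and give each ordered pair its own coins. Use the same coins for both inputs, so that tests not involving $t$ agree even outside the promise. Except with probability $\delta/4$, all promised answers on both inputs are correct, and the privacy argument applies conditionally on the coins. Property 2 is unaffected. The abstention probability grows by at most $\beta/16$. ∎

### A.6. Proof of Theorem 4

Statement 1 implies statement 2 by Theorem 3 with $K=3$, $\varepsilon'=1$ and $\beta=1/16$. Indeed, properties 2 and 3 there bound the statistical distance by $3/16$. Statement 2 implies statement 3 because $n\le s$ and $\Lambda^3=O(\delta^{-1/2})$.

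Assume statement 3, and take an instance of length $\kappa$ of a problem in SZK. Let records be $\kappa$-bit strings. With $n=1$, set
$$\mathcal A(x)=\mathrm{Mask}(x),\qquad\mathcal A(\emptyset)=\mathrm{Mask}(0^\kappa),\qquad\delta=(10s^c)^{-c}.$$
Then $s$, $1/\delta$ and $N$ are polynomial in $\kappa$, and $N\delta\le1/10$. Run the compiler on $N$ independent uniform records, and accept if it does not abstain.

**Yes-instances.** By (1), $\mathcal A$ is $(1,2\kappa2^{-\kappa})$-strong BDP for every $\mu$. For large $\kappa$, utility gives acceptance probability at least $2/3$.

**No-instances.** For the analysis, draw a list $Y$ of $t=2^{\lfloor\kappa/2\rfloor}$ independent uniform records. Let $\mu_Y$ return the entry at a uniform position. Feed the compiler $N$ samples of $\mu_Y$, and call its output $W$.

The sampled positions are distinct except with probability $N^2/t=o(1)$. Given distinct positions, the inputs are independent and uniform. It therefore suffices to bound $\Pr[W\ne\bot]$ in this experiment. There are three ways this event can occur.

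- *$\mathrm{dec}(W)$ is not in $Y$.* Faithfulness, applied to each fixed $\mu_Y$, bounds the probability by $\kappa2^{-\kappa}+1/10$.
- *$\mathrm{dec}(W)$ equals an entry at an unsampled position.* These entries are uniform and independent of $W$, so the probability is at most $t2^{-\kappa}$.
- *$\mathrm{dec}(W)$ equals an input $x_i$.* Condition on distinct positions. Replacing $x_i$ by $0^\kappa$ makes the output independent of $x_i$. By DP, the probability for each $i$ is at most $e2^{-\kappa}+\delta$.

The acceptance probability is at most $1/10+N\delta+o(1)\le1/5+o(1)$. So the problem is in BPP. ∎

### A.7. Proof of Proposition 2

Under the assumption, Groth et al. (2012) give a complete non-interactive proof system for circuit satisfiability with two computationally indistinguishable kinds of reference string. Let $\kappa$ be the security parameter.

- Under a *hiding* string, the law of a proof does not depend on the witness. When proofs are sampled with fair coins, we may take any two such laws to be within distance $2^{-\kappa}$.
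- Under a *binding* string, a trapdoor efficiently extracts a witness from every accepted proof.

The assumption also gives one-way functions, and hence signatures that are existentially unforgeable under chosen-message attack.

Generate a signature key pair and a reference string. Call a record *valid* if it is a $\kappa$-bit message with a valid signature. Let $\mu$ sign a uniform message. Put $n=\Lambda+3$, $\pi(0)=0$, and $\pi(v)=\min\{1/2,2^{v-n-1}\}$ for $v\ge1$.

On a dataset with $v$ valid records, $\mathcal A$ outputs with probability $\pi(v)$ a proof that a valid record exists, using the smallest one as witness. Otherwise it outputs a fixed string that is not a proof. Its circuits contain the verification key and the reference string, but no secret. For $n\le\kappa$, its size is at most $\kappa^{c'}$ for some integer $c'$. Take $\delta=(10\kappa^{cc'})^{-c}$. For large $\kappa$, we have $n\le\kappa$, and a compiler as in the statement has $N\delta\le1/10$.

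Suppose the string is hiding. Consecutive positive values of $\pi$ are within a factor of $2$, as are all values of $1-\pi$, and $\pi(1)\le\delta/8$. So the output laws on adjacent datasets satisfy, in either order,
$$P(S)\le2Q(S)+\delta/8+2^{-\kappa}.$$
Taking $S=\{P\ge eQ\}$ gives $T_1(P\|Q)\le(\delta/8+2^{-\kappa})/(1-2/e)\le\delta$ for large $\kappa$. Thus $\mathcal A$ is $(1,\delta)$-strong BDP. Since $\pi(n)=1/2$, utility implies that the compiler outputs an accepted proof with probability at least $1/6$.

The whole experiment is efficient, so under a binding string this probability is at least $1/6-o(1)$. Extract a signed message from the proof. By unforgeability, it is one of the $N$ input messages, except with probability $o(1)$. As in the last case of Appendix A.6, DP bounds the probability of extracting an input message by $N(e2^{-\kappa}+\delta)\le1/10+o(1)$. This is a contradiction. ∎
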